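# A short convergence proof for block and asynchronous two-stage methods for mildly nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Summary.** A short, self-contained proof is given of the global convergence theorems of Bai, Migallón, Penadés and Szyld for two-stage multisplitting methods applied to $Ax=\Phi(x)$. The hypotheses are theirs: $A$ is monotone, an $H$-matrix, or a block $H$-matrix; the splittings and weights are of the corresponding kind; and $\Phi$ is $P$-bounded, with a spectral radius condition on $P$. One estimate for a single inner step yields existence and uniqueness of the solution, and convergence of the synchronous and asynchronous methods, with overlap and with any positive number of inner iterations. Their local theorem, in which the number of inner iterations tends to infinity, is also proved.

*Mathematics Subject Classification:* 65H10, 65F10

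## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be nonsingular and let $\Phi:\mathbb R^n\to\mathbb R^n$. We are concerned with parallel methods for the mildly nonlinear system

$$Ax=\Phi(x). \tag{1}$$

In a two-stage multisplitting method, each of $L$ processors freezes the nonlinear term, performs some inner iterations on the resulting linear system, and contributes its result to a weighted average. Multisplittings are due to O'Leary and White [15]. Two-stage versions were studied in [6] for linear systems, and the case $L=1$ of (1) in [1]; see also [2].

Bai, Migallón, Penadés and Szyld [3] showed that the asynchronous method converges from any starting vectors, for any numbers of inner iterations, under each of the hypotheses (H1)–(H4) listed in Sect. 3. This is the main result of [3] (Theorems 4.2–4.4), and it contains the synchronous Theorems 3.2–3.4 of that paper. Their proof writes the inner iterations in closed form and bounds them by a family of matrix sums. It then lifts the method to $\mathbb R^{nL}$ and applies a theorem on nonstationary asynchronous iterations from [11]. It also uses a separate existence lemma, properties of $H$-splittings, and bounds for the inverses of point and block $H$-matrices. The proof of the asynchronous block case is omitted there.

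None of these tools is needed if one estimates a single inner step, as a function of both the inner and the outer iterate. For monotone matrices the estimate takes one line. For all three classes of $H$-matrices it is read off from one block row, without inverting any matrix of the splittings. It gives the solution of (1) at once, and it passes by induction to any number of inner steps. Asynchronous convergence then follows by taking an upper limit. We use only Banach's fixed point theorem and the convergence of $\sum_j X^j$ when $\rho(X)<1$.

The ingredients have earlier sources. The closest work is that of Frommer and Szyld [12], [13], who describe inner steps by a contraction of two arguments in order to treat linear systems with flexible communication; see also [7]. Contractions of several arguments go back to Baudet [4] and El Tarazi [8]; see [14, Theorem 1]. Our weight vector is the one in [3], and looking at an extremal row is the classical argument for diagonal dominance, cf. [9]. The limiting step is a form of a standard fact, cf. [5], [10, Lemma 3.2]. Our contribution is the resulting direct proof, which covers the nonlinear term, overlap and all four matrix classes together, and which needs neither a general theorem on asynchronous iterations nor the theory of $H$-matrices.

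Section 2 fixes the notation. In Sect. 3 we prove the one-step estimate and deduce synchronous convergence. In Sect. 4 we prove the main theorem, and then the remaining, local, theorem of [3].

## 2. Preliminaries

Inequalities and absolute values of vectors and matrices are taken entrywise, $e=(1,\ldots,1)^{\mathrm T}$, and $\rho$ is the spectral radius. A nonsingular matrix $X$ is *monotone* if $X^{-1}\ge O$. In this case $X^{-1}e>0$, since $X^{-1}$ has no zero row. An *$M$-matrix* is a monotone matrix whose off-diagonal entries are nonpositive.

Partition vectors and matrices conformally into $m$ and $m\times m$ blocks. The blocks are measured in a consistent norm with $\|I\|=1$; thus $\|XY\|\le\|X\|\,\|Y\|$, also when $Y$ is a vector. Let $[x]\in\mathbb R^m$ and $[X]\in\mathbb R^{m\times m}$ be the arrays of the norms of the blocks. The triangle inequality gives

$$[x+y]\le[x]+[y],\qquad [Xx]\le[X][x]. \tag{2}$$

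The comparison matrix $\langle X\rangle\in\mathbb R^{m\times m}$ has diagonal entries $\|X_{ss}^{-1}\|^{-1}$, read as $0$ if $X_{ss}$ is singular, and off-diagonal entries $-\|X_{sk}\|$. If the block diagonal part $D(X)$ is nonsingular, we set $\langle\langle X\rangle\rangle=\langle D(X)^{-1}X\rangle$. We call $X$ a *block $H$-matrix of Type I* if $\langle X\rangle$ is an $M$-matrix, and *of Type II* if $\langle\langle X\rangle\rangle$ is one.

The block results of [3] have $m=L$, but we do not need this. The *point case* is $m=n$, with the absolute value as norm. Then $[\,\cdot\,]=|\cdot|$, and Type I matrices are the usual $H$-matrices.

**Definition 2.1.** A splitting $X=M-N$, with $M$ nonsingular, is

(a) *regular* if $M^{-1}\ge O$ and $N\ge O$,

(b) *weak regular* if $M^{-1}\ge O$ and $M^{-1}N\ge O$,

(c) *$H_B^{\mathrm I}$-compatible* (in the point case, *$H$-compatible*) if $\langle X\rangle=\langle M\rangle-[N]$,

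(d) *$H_B^{\mathrm{II}}$-compatible* if $\langle\langle X\rangle\rangle=\langle\langle M\rangle\rangle-[D(M)^{-1}N]$.

**Definition 2.2.** Let $P\in\mathbb R^{m\times m}$, $P\ge O$. The map $\Phi$ is *block $P$-bounded* (in the point case, *$P$-bounded*) if $[\Phi(x)-\Phi(y)]\le P[x-y]$ for all $x,y\in\mathbb R^n$.

Each $v\in\mathbb R^m$ with $v>0$ defines a norm $\|x\|_v=\max_s\,[x]_s/v_s$ on $\mathbb R^n$, and

$$\|x\|_v\le t\quad\text{if and only if}\quad [x]\le tv. \tag{3}$$

## 3. Block methods

For $\ell=1,\ldots,L$, let $A=B_\ell-C_\ell$ be an outer splitting and $B_\ell=M_\ell-N_\ell$ an inner splitting. Let $E_\ell$ be nonnegative diagonal matrices with $\sum_\ell E_\ell=I$. One inner step of processor $\ell$, with inner iterate $y$ and outer iterate $x$, is

$$F_\ell(y,x)=M_\ell^{-1}\bigl(N_\ell y+C_\ell x+\Phi(x)\bigr). \tag{4}$$

The result of $q$ inner steps started at $x$ is $G_{\ell,q}(x)$, where

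$$G_{\ell,0}(x)=x,\qquad G_{\ell,q}(x)=F_\ell\bigl(G_{\ell,q-1}(x),x\bigr). \tag{5}$$

The following is Algorithm 2 of [3].

**Algorithm 1 (Synchronous two-stage multisplitting).** Given $x_0$ and integers $q(\ell,i)\ge1$, compute for $i=1,2,\ldots$

$$x_i=\sum_{\ell=1}^L E_\ell\,G_{\ell,q(\ell,i)}(x_{i-1}).$$

We list the four sets of hypotheses of [3]. The first two refer to the point case.

**(H1)** $A$ is monotone, the outer splittings are regular, the inner splittings are weak regular, $\Phi$ is $P$-bounded, and $\rho(A^{-1}P)<1$.

**(H2)** $A$ is an $H$-matrix, all splittings are $H$-compatible, $\Phi$ is $P$-bounded, and $\rho(\langle A\rangle^{-1}P)<1$.

**(H3)** $A$ is a block $H$-matrix of Type I, all splittings are $H_B^{\mathrm I}$-compatible, $\Phi$ is block $P$-bounded, $\rho(\langle A\rangle^{-1}P)<1$, and

$$\sum_{\ell=1}^L[E_\ell]\le I. \tag{6}$$

**(H4)** $A$ is a block $H$-matrix of Type II, all splittings are $H_B^{\mathrm{II}}$-compatible with $D(M_\ell)=D(B_\ell)=D(A)$, $\Phi$ is block $P$-bounded, $\rho(\langle\langle A\rangle\rangle^{-1}[D(A)^{-1}]P)<1$, and (6) holds.

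In the point case (6) is automatic, so it holds under all four hypotheses.

**Lemma 3.1.** *Assume one of* (H1)–(H4). *Then there are $v>0$ and $0\le\theta<1$ such that, for all $\ell$ and all $x,x',y,y'\in\mathbb R^n$,*

$$\|F_\ell(y,x)-F_\ell(y',x')\|_v\le\theta\max\{\|y-y'\|_v,\ \|x-x'\|_v\}. \tag{7}$$

*Proof.* Hypothesis (H2) is (H3) in the point case. Under (H4), multiply $A$, $\Phi$ and all matrices of the splittings on the left by $D(A)^{-1}$. This leaves every $F_\ell$ unchanged and turns (H4) into (H3), with $[D(A)^{-1}]P$ in place of $P$. So only (H1) and (H3) remain.

Let $\mathcal A=A$ under (H1) and $\mathcal A=\langle A\rangle$ under (H3). The vector $v=\sum_{j\ge0}(\mathcal A^{-1}P)^j\mathcal A^{-1}e$ satisfies

$$v\ge\mathcal A^{-1}e>0,\qquad(\mathcal A-P)v=e. \tag{8}$$

It suffices to find a constant $\theta<1$ for each $\ell$ and to take the largest, so we drop the index $\ell$. Let $t$ be the maximum in (7), and let $h=F(y,x)-F(y',x')$. Then

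$$Mh=N(y-y')+C(x-x')+\Phi(x)-\Phi(x'). \tag{9}$$

Under (H1), the matrices $M^{-1}$, $M^{-1}N$ and $M^{-1}C$ are nonnegative, and $N+C=M-A$. Hence (9) and (8) give

$$|h|\le t\,M^{-1}(N+C+P)v=t\,(v-M^{-1}e).$$

Since $M^{-1}e>0$, this proves (7).

Under (H3), put $w=([N]+[C]+P)v\ge0$. Compatibility gives $\langle A\rangle=\langle M\rangle-[N]-[C]$, so $\langle M\rangle v=w+e$ by (8). Also $[Mh]\le tw$ by (9) and (2). Choose a block $h_s$ with $\|h_s\|=\|h\|_v\,v_s$. Since $\|h_k\|\le\|h\|_v\,v_k$ for all $k$,

$$\|h\|_v\,(w_s+1)=\|h\|_v\,(\langle M\rangle v)_s\le\|M_{ss}h_s\|-\sum_{k\ne s}\|M_{sk}h_k\|\le[Mh]_s\le t\,w_s .$$

Thus (7) holds with $\theta=\max_k w_k/(w_k+1)$. □

**Theorem 3.2.** *Assume one of* (H1)–(H4). *Then* (1) *has a unique solution $x_\star$, and Algorithm 1 converges to $x_\star$ for every $x_0$ and all $q(\ell,i)\ge1$.*

*Proof.* Take $v$ and $\theta$ from Lemma 3.1. For each $\ell$, the map

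$$x\mapsto F_\ell(x,x)=x-M_\ell^{-1}\bigl(Ax-\Phi(x)\bigr)$$

is a contraction by (7), and its fixed points are the solutions of (1). So (1) has exactly one solution $x_\star$, and $F_\ell(x_\star,x_\star)=x_\star$ for all $\ell$. Now (7) with $y'=x'=x_\star$, and induction on $q$ in (5), give

$$\|G_{\ell,q}(x)-x_\star\|_v\le\theta\,\|x-x_\star\|_v,\qquad q\ge1. \tag{10}$$

Averaging does not increase the error: by (2), (3) and (6), any vectors $u_1,\ldots,u_L$ satisfy

$$\Bigl\|\sum_kE_ku_k-x_\star\Bigr\|_v=\Bigl\|\sum_kE_k(u_k-x_\star)\Bigr\|_v\le\max_k\|u_k-x_\star\|_v. \tag{11}$$

Therefore $\|x_i-x_\star\|_v\le\theta\,\|x_{i-1}-x_\star\|_v$. □

## 4. Asynchronous iterations

Each processor $\ell$ now keeps its own vector $x_i^{(\ell)}\in\mathbb R^n$. At step $i$ only the processors in a set $J_i\subseteq\{1,\ldots,L\}$ update, and they use the vector that processor $k$ held at step $r(k,i)$. We make the standing assumptions of [3, Sect. 4]: for every $k$,

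$$0\le r(k,i)<i\quad\text{for all } i, \tag{12}$$

$$r(k,i)\to\infty\quad\text{as } i\to\infty, \tag{13}$$

$$k\in J_i\quad\text{for infinitely many } i. \tag{14}$$

The delays need not be bounded. The following is Algorithm 3 of [3], whose formula (24) results from expanding (5).

**Algorithm 2 (Asynchronous two-stage multisplitting).** Given $x_0^{(1)},\ldots,x_0^{(L)}$ and integers $q(\ell,i)\ge1$, compute for $i=1,2,\ldots$

$$z_i=\sum_{k=1}^LE_k\,x^{(k)}_{r(k,i)},\qquad 
x_i^{(\ell)}=\begin{cases}G_{\ell,q(\ell,i)}(z_i)&\text{if }\ell\in J_i,\\[2pt] x_{i-1}^{(\ell)}&\text{if }\ell\notin J_i.\end{cases}$$

**Theorem 4.1.** *Assume one of* (H1)–(H4), *and* (12)–(14). *Then, for all initial vectors and all $q(\ell,i)\ge1$, each sequence $x_i^{(\ell)}$ of Algorithm 2 converges to the unique solution $x_\star$ of* (1).

*Proof.* Let $\varepsilon_i=\max_\ell\|x_i^{(\ell)}-x_\star\|_v$. By (10) and (11),

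$$\|x_i^{(\ell)}-x_\star\|_v\le\theta\max_k\varepsilon_{r(k,i)},\qquad\ell\in J_i. \tag{15}$$

The other vectors do not change, so (12) and induction give $\varepsilon_i\le\varepsilon_0$.

Hence $\sigma=\limsup_i\varepsilon_i$ is finite. Let $t>\sigma$. By (13) and (15), every vector computed from some step on lies within $\theta t$ of $x_\star$. By (14), every processor eventually computes such a vector, and from then on it holds only such vectors. Thus $\sigma\le\theta t$. Letting $t$ decrease to $\sigma$ gives $\sigma\le\theta\sigma$, so $\sigma=0$. □

This proves Theorems 4.2–4.4 of [3] in full. Under (H1), regularity of the outer splittings was used only to get $M_\ell^{-1}C_\ell\ge O$, so the variant mentioned in [3] after Theorems 3.2 and 4.2 is covered too. We do not consider the second asynchronous model, (29) in [3], which is discussed there without a formal theorem.

The same limiting argument gives the local result [3, Theorem 3.1]. We state it for Algorithm 2. This includes Algorithm 1: if $J_i=\{1,\ldots,L\}$, $r(k,i)=i-1$ and $x_0^{(\ell)}=x_0$, then $z_i$ is the synchronous iterate $x_{i-1}$.

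**Theorem 4.2.** *Let $\Phi$ be differentiable at a solution $x_\star$ of* (1), *and assume* (12)–(14). *Suppose that, for every $\ell$,*

$$\|B_\ell^{-1}(C_\ell+\Phi'(x_\star))\|_\infty<1,\qquad\rho(M_\ell^{-1}N_\ell)<1,\qquad\lim_{i\to\infty}q(\ell,i)=\infty .$$

*Then there is $\delta>0$ such that the sequences $x_i^{(\ell)}$ and $z_i$ of Algorithm 2 converge to $x_\star$ whenever $\max_\ell\|x_0^{(\ell)}-x_\star\|_\infty<\delta$.*

*Proof.* We work in the point case with $v=e$, so that $\|\cdot\|_v=\|\cdot\|_\infty$ and (11) holds. The map $g_\ell(x)=B_\ell^{-1}(C_\ell x+\Phi(x))$ fixes $x_\star$, where its derivative has norm less than one. So there are $0\le\gamma<1$ and $\eta>0$ such that, for all $\ell$,

$$\|g_\ell(x)-x_\star\|_\infty\le\gamma\|x-x_\star\|_\infty\quad\text{whenever }\|x-x_\star\|_\infty\le\eta .$$

Since $g_\ell(x)$ is a fixed point of the affine map $F_\ell(\cdot,x)$, we have $G_{\ell,q}(x)-g_\ell(x)=(M_\ell^{-1}N_\ell)^q(x-g_\ell(x))$. For the same $x$ it follows that

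$$\|G_{\ell,q(\ell,i)}(x)-x_\star\|_\infty\le\theta_i\|x-x_\star\|_\infty,\qquad\theta_i=\gamma+2\max_k\|(M_k^{-1}N_k)^{q(k,i)}\|_\infty .$$

As $\theta_i\to\gamma<1$, the product $K=\prod_{i\ge1}\max\{1,\theta_i\}$ is finite. Take $\delta=\eta/K$, and define $\varepsilon_i$ as before. If $\varepsilon_0<\delta$, then (11), (12) and induction give

$$\varepsilon_i\le\varepsilon_0\prod_{j=1}^{i}\max\{1,\theta_j\}\le\eta .$$

So $\varepsilon_i$ is bounded, and (15) holds with $\theta=(1+\gamma)/2$ for all large $i$. The last paragraph of the proof of Theorem 4.1 now gives $\varepsilon_i\to0$. Finally, $z_i\to x_\star$ by (11) and (13). □

Only differentiability at $x_\star$ is used here. The proof in [3] relies on a quadratic bound for the Taylor remainder, inequality (10) of that paper. Continuous differentiability does not imply such a bound, as $|x|^{3/2}$ shows at $0$. Theorem 4.2 confirms that the result stated in [3] is nevertheless correct.
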